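\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Improv}{Improv}
\newcommand{\h}{\widehat}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Piall}{\Pi_{\mathrm{all}}}
\newcommand{\Ccoh}{\sC_{\mathrm{coh}}}

\newtheorem{theorem}{Theorem}

\title{Short Proofs for Coherence-Based Self-Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

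\maketitle

\tableofcontents

\begin{abstract}
Mohri, Schneider and Wu showed that the Bregman projection of a model
onto the coherent models improves it by an explicit margin. They also
showed that a mechanism with such a guarantee must be a projection,
and that its outputs obey rigidity theorems. We prove the improvement,
characterization and rigidity theorems in a few lines each, without
first-order optimality conditions, the three-point identity,
connectedness arguments or perturbations of the generator. Our proof
of the explicit margin works for every norm, as the statement
requires, whereas the original one needs an inner product. A closing
clause of one rigidity theorem, that all generators induce the same
partition, is false. We give a counterexample and the exact condition
under which it holds.
\end{abstract}

\section{Introduction}

A language model that answers a question and its paraphrase
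differently reveals an error that can be seen without labels.
\citet{MSW2025} built a theory of self-improvement on this
observation. They call a model \emph{coherent} if it treats equivalent
prompts alike, and they replace a baseline $\pi_0$ by the nearest
coherent model $\h\pi$ in expected Bregman divergence.

Their main theorem says that $\h\pi$ is closer than $\pi_0$ to every
feasible coherent target, by a margin that grows with the incoherence
of $\pi_0$. Their characterization theorem is its converse, and their
rigidity theorems compare the outputs obtained from different
divergences. This paper gives simpler, self-contained proofs of these
results.

\textbf{Foundations (Section~\ref{sec:prelim}).}
We regard the improvement achieved by a model as a function of the
unknown target. This function is affine, and it has an obvious upper
bound that is attained when the model equals the target.

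\textbf{Direct Projection (Section~\ref{sec:direct}).}
The main theorem consists of two inequalities.
\begin{itemize}
\item The first is a Pythagorean inequality, which the original proof
  cites after a lemma on expected divergences. We obtain it by
  comparing the values of an affine function at three collinear
  points. The objective is never differentiated.
\item The second is the explicit margin. We obtain it from the
  triangle inequality. This replaces an orbit decomposition and a
  Hilbert-space identity, and closes a gap for norms such as $\ell_1$.
\end{itemize}

\textbf{Characterization and Rigidity (Section~\ref{sec:char}).}
The largest savings occur here.
\begin{itemize}
\item The characterization takes one line: the hypothesis already
  compares the objective values of the output and of its competitors.
\item The rigidity theorem originally proved by an open-and-closed
  argument follows by substituting the output into its hypothesis. The
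  one originally proved with Lusin's theorem and Hessian perturbations
  follows by taking a common refinement of partitions.
\item Two examples show that the natural stronger readings of rigidity
  are false.
\end{itemize}
The variants of the main theorem in \citep{MSW2025} (non-realizable,
empirical, relaxed and two-step) are not treated here.

\subsection{Related Work}

\textbf{Coherence and Self-Improvement.}
The framework and the statements reproved here are due to
\citet{MSW2025}, who later applied them to answer-level fine-tuning
\citep{MSW2026}. \citet{Kotawala2026} derives a Euclidean guarantee of
the same type from the Hilbert projection theorem. We know of no other
proof of the explicit margin or of the rigidity theorems.

\textbf{Pythagorean Inequalities.}
The Pythagorean inequality for Bregman projections is classical
\citep{Bregman1967,Csiszar1975,BauschkeBorwein1997}. The standard proof
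differentiates the objective at its minimizer and identifies the
derivative through the three-point identity; see
\citet[Proposition~3]{Predd2009} or \citet{BansalGupta2017}. That proof
is already short, so for this step our saving is in calculation and
ingredients more than in length. The idea of proving the inequality
for a mixture and then passing to the limit goes back to
\citet{Topsoe1979} for relative entropy; see also
\citet{CsiszarMatus2003}. Our three-point comparison is a form of that
argument for a general generator.

\textbf{Proper Scoring Rules.}
Properties (P1) and (P2) below are the basic properties of proper
scores. They underlie the theorems that incoherent forecasts are
dominated \citep{Predd2009,Pettigrew2022}. That a Pythagorean
inequality forces optimality is also a familiar principle.
\citet{GrunwaldDawid2004}, for example, show that it is equivalent to
a saddle-point property. Our observation is that the characterization
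theorem needs nothing more.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and setting}

We work in the setting of \citet{MSW2025}. The prompt set $\sX$ and
the output set $\sY$ are finite. Each prompt has probability
$\Prob(x) > 0$, and $\E$ is the expectation over prompts. A model is an
element of $\Piall = \Delta(\sY)^{\sX}$, and $\pi_0 \in \Piall$ is the
baseline. The model class $\Pi \subseteq \Piall$ is convex.

Given an involution $\Phi$ of $\sX$, a model $\pi$ is \emph{coherent}
if $\pi \circ \Phi = \pi$. We write $\Ccoh$ for the set of coherent
models, and
\[
  \lambda(x) = \frac{\Prob(x)}{\Prob(x) + \Prob(\Phi(x))}.
\]

\subsection{Bregman divergences and improvement}

A \emph{generator} is a convex function $F$ on a convex set
$\sK \supseteq \Delta(\sY)$ that is differentiable on the interior
$\Omega$ of $\sK$, where $\Omega$ contains the relative interior of
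$\Delta(\sY)$. Its divergence is
\[
  \sfB_F(p \parallel q) = F(p) - F(q) - \langle \nabla F(q), p - q \rangle \geq 0,
  \qquad p \in \sK,\ q \in \Omega.
\]
As this definition requires, the baseline and the output of a
mechanism take values in $\Omega$. Section~\ref{sec:discussion} also
allows zero probabilities for relative entropy.

The divergence is continuous in $q$, because a differentiable convex
function on an open convex set has a continuous gradient
\citep[Corollary~25.5.1]{Rockafellar1970}. If $F$ is $\mu$-strongly
convex for a norm $\|\cdot\|$, then
$\sfB_F(p \parallel q) \geq \frac{\mu}{2}\|p - q\|^2$. If $F$ is
strictly convex on $\Omega$, as every Legendre function is, then
$\sfB_F(p \parallel q) \geq 2\,\sfB_F(\frac{p+q}{2} \parallel q) > 0$
for $p \neq q$.

For models $\rho$ and $\pi$, define
\[
  \sfB(\rho \parallel \pi) = \E\bigl[\sfB_F(\rho(x) \parallel \pi(x))\bigr],
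  \qquad
  J(\rho) = \sfB(\rho \parallel \pi_0),
  \qquad
  \Improv_\rho(\pi) = J(\rho) - \sfB(\rho \parallel \pi).
\]
Thus $J$ is the projection objective, and $\Improv_\rho(\pi)$ is the
gain from replacing $\pi_0$ by $\pi$ when the target is $\rho$. Two
properties are immediate.
\begin{itemize}
\item[(P1)] $\Improv_\rho(\pi) \leq J(\rho)$, with equality when
  $\rho = \pi$.
\item[(P2)] $\Improv_\rho(\pi)$ is affine in $\rho$, since the two
  terms $\E[F(\rho(x))]$ cancel.
\end{itemize}

\section{Direct Projection}
\label{sec:direct}

This section proves the main theorem of \citet[Section~4.2]{MSW2025}
and then comments on its hypotheses.

\subsection{Improvement guarantees}

\begin{theorem}[Projection improves the baseline]
\label{th:main}
Let $\sC$ be a convex set and let $\h\pi$ minimize $J$ over
$\sC \cap \Pi$. Then, for every $\pi^* \in \sC \cap \Pi$,
\begin{equation}
\label{eq:improve}
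  \sfB(\pi^* \parallel \h\pi)
  \leq \sfB(\pi^* \parallel \pi_0) - \sfB(\h\pi \parallel \pi_0)
  \leq \sfB(\pi^* \parallel \pi_0).
\end{equation}
If moreover $\h\pi$ is coherent, as it is when $\sC = \Ccoh$, and $F$
is $\mu$-strongly convex for a norm $\|\cdot\|$, then
\begin{equation}
\label{eq:margin}
  \sfB(\pi^* \parallel \h\pi)
  \leq \sfB(\pi^* \parallel \pi_0)
  - \frac{\mu}{2} \E\Bigl[\lambda(x)(1 - \lambda(x))\,
    \|\pi_0(x) - \pi_0(\Phi(x))\|^2\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
For $0 < t < 1$, the model $\pi_t = (1 - t)\h\pi + t\pi^*$ lies in
$\sC \cap \Pi$ and takes values in $\Omega$, by convexity. By (P1) and
the minimality of $\h\pi$,
\[
  \Improv_{\h\pi}(\pi_t) \leq J(\h\pi) \leq J(\pi_t) = \Improv_{\pi_t}(\pi_t).
\]
So the affine function $\rho \mapsto \Improv_\rho(\pi_t)$ is at most
$J(\h\pi)$ at $\h\pi$ and at least $J(\h\pi)$ at $\pi_t$. It is
therefore at least $J(\h\pi)$ at $\pi^*$, which lies further along the
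same line. Letting $t \to 0$ gives
$\Improv_{\pi^*}(\h\pi) \geq J(\h\pi) \geq 0$, which is
\eqref{eq:improve}.

For \eqref{eq:margin}, let $a(x) = \|\h\pi(x) - \pi_0(x)\|$ and
$b = a \circ \Phi$. Since $\h\pi$ is coherent, the triangle inequality
gives, at each prompt,
\[
  \lambda(1 - \lambda)\|\pi_0 - \pi_0 \circ \Phi\|^2
  \leq \lambda(1 - \lambda)(a + b)^2
  \leq \lambda a^2 + (1 - \lambda) b^2,
\]
where the last two expressions differ by
$(\lambda a - (1 - \lambda) b)^2$. The weight
$\Prob(x)(1 - \lambda(x))$ is unchanged by $x \mapsto \Phi(x)$, so
$\E[(1 - \lambda) b^2] = \E[(1 - \lambda) a^2]$. Hence the right-hand
side has expectation $\E[a^2]$. By strong convexity,
$\frac{\mu}{2}\E[a^2] \leq \sfB(\h\pi \parallel \pi_0)$, and
\eqref{eq:margin} follows from \eqref{eq:improve}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

\textbf{Coherence.}
The original statement of \eqref{eq:margin} leaves the condition
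$\sC = \Ccoh$ implicit, and its proof makes it explicit. Some such
condition is needed: if $\sC = \Pi = \Piall$, then $\h\pi = \pi_0$
gains nothing, however incoherent $\pi_0$ is.

\textbf{General norms.}
The original proof of \eqref{eq:margin} uses the identity
\[
  \lambda\|r - p\|^2 + (1 - \lambda)\|r - q\|^2
  = \|r - \lambda p - (1 - \lambda) q\|^2 + \lambda(1 - \lambda)\|p - q\|^2,
\]
which requires an inner product. For the $\ell_1$ norm,
$\lambda = \frac12$ and three distinct vertices of the simplex, its
sides are $4$ and $5$. The proof above covers $\ell_1$, which is the
norm used in the application to log-loss.

\textbf{Zero probabilities.}
The proof also applies to relative entropy with values in
$[0, \infty]$, when $\pi_0$ or $\h\pi$ has zeros and
$J(\pi^*) < \infty$. Indeed, $J(\h\pi)$ is then finite too. For $\rho$
on the segment from $\h\pi$ to $\pi^*$, the support of $\rho(x)$ lies
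in that of $\pi_t(x)$, which lies in that of $\pi_0(x)$. Thus
$\Improv_\rho(\pi_t)$ is finite and affine on the segment, and
$\sfB(\pi^* \parallel \pi_t) \to \sfB(\pi^* \parallel \h\pi)$ in
$[0, \infty]$. No gradient at $\h\pi$ is needed.

\section{Characterization and Rigidity of Mechanisms}
\label{sec:char}

A \emph{mechanism} assigns an output $\h\pi_F \in \Pi$ to each
generator $F$ in a family $\cF$. It satisfies \emph{strong
improvement} at $F$ if, with $\sfB$ and $J$ defined by $F$,
\begin{equation}
\label{eq:strong}
  \sfB(\pi \parallel \h\pi_F) \leq J(\pi) - J(\h\pi_F)
  \qquad \text{for all } \pi \in \Pi.
\end{equation}
For a partition $\sP$ of $\sX$, let $\sC(\sP)$ be the set of models in
$\Pi$ that are constant on each block. Let $\sP_F$ be the partition
into level sets of $\h\pi_F$, and put $\sC_F = \sC(\sP_F)$. By
definition, $\h\pi_F \in \sC_F \subseteq \Pi$.

\subsection{A single divergence}

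The next statement contains the characterization theorem of
\citet[Section~6.1]{MSW2025}.

\begin{theorem}[Strong improvement forces a projection]
\label{th:char}
Let $F$ be strictly convex on $\Omega$, for instance Legendre. If
\eqref{eq:strong} holds, then $\h\pi_F$ is the unique minimizer of $J$
over $\Pi$, and hence over $\Pi \cap \sC_F$.
\end{theorem}

\begin{proof}
For $\pi \in \Pi$ other than $\h\pi_F$, \eqref{eq:strong} gives
$J(\pi) \geq J(\h\pi_F) + \sfB(\pi \parallel \h\pi_F) > J(\h\pi_F)$.
\end{proof}

The proof uses neither convexity nor closedness of $\Pi$. The level
sets play no role either: any subset of $\Pi$ containing $\h\pi_F$
could replace $\sC_F$.

\subsection{Rigidity under strictness}

Define
\[
  \Psi_F(\pi) = \E\bigl[\langle \nabla F(\h\pi_F(x)) - \nabla F(\pi_0(x)),\,
  \pi(x) - \h\pi_F(x) \rangle\bigr].
\]
The topological rigidity theorem of \citet[Section~6.2]{MSW2025} is the
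following statement. It is proved there under further assumptions,
including strong improvement, continuity of $F \mapsto \h\pi_F$ and
path-connectedness of the family.

\begin{theorem}[Rigidity under strictness]
\label{th:strict}
Let $F_0 \in \cF$ and $\gamma > 0$. Suppose that
$\Psi_F(\pi) \geq \gamma$ for all $F \in \cF$ and all
$\pi \in \Pi \setminus \sC_{F_0}$. Then $\h\pi_F \in \sC_{F_0}$ for all
$F \in \cF$.
\end{theorem}

\begin{proof}
Since $\Psi_F(\h\pi_F) = 0 < \gamma$, the model $\h\pi_F \in \Pi$ is
not in $\Pi \setminus \sC_{F_0}$.
\end{proof}

The original statement adds, as a consequence, that
$\sP_F = \sP_{F_0}$ for all $F$. Membership in $\sC_{F_0}$ allows
blocks to merge, however, and Section~\ref{sec:examples} shows that
they can do so under all the original hypotheses. To state the correct
version, call $F$ \emph{strict} if
$\inf_{\pi \in \Pi \setminus \sC_F} \Psi_F(\pi) > 0$, where
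$\inf \emptyset = +\infty$ as in \citep{MSW2025}. The hypothesis of
Theorem~\ref{th:strict} implies that $F_0$ is strict.

\begin{theorem}[When the partitions coincide]
\label{th:coincide}
A generator $F \in \cF$ is strict if and only if $\sC_F = \Pi$. If
$F_0$ is strict, then $\sP_F = \sP_{F_0}$ if and only if $F$ is strict.
\end{theorem}

\begin{proof}
If $\sC_F = \Pi$, the infimum is $+\infty$. Otherwise some
$\pi \in \Pi$ separates two prompts on which $\h\pi_F$ agrees. So does
$\pi_t = (1 - t)\h\pi_F + t\pi \in \Pi$ for $0 < t \leq 1$. Since
$\Psi_F(\pi_t) = t\,\Psi_F(\pi) \to 0$ as $t \to 0$, the generator $F$
is not strict.

Now let $F_0$ be strict. If $\sP_F = \sP_{F_0}$, then
$\sC_F = \sC_{F_0} = \Pi$, so $F$ is strict. Conversely, if
$\sC_F = \sC_{F_0} = \Pi$, then each of $\h\pi_F$ and $\h\pi_{F_0}$ is
constant on the level sets of the other, so $\sP_F = \sP_{F_0}$.
\end{proof}

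Strictness thus holds only when every model in $\Pi$ is already
constant on the blocks. This is so even for polyhedral $\Pi$.

\subsection{Rigidity without strictness}

The algebraic rigidity theorems of \citet[Section~6.3]{MSW2025} assume
that $\Pi$ is affine, that $\cF$ consists of all Legendre generators
(or all $C^2$ ones), and that the mechanism is continuous and satisfies
\eqref{eq:strong}. They conclude that there is a partition $\sP$ with
$\h\pi_F \in \sC(\sP)$ for all $F \in \cF$. This conclusion puts no
restriction on $\sP$, so even the partition into singletons satisfies
it. The best possible partition is just as easy to find, and none of
the assumptions is needed.

\begin{theorem}[The coarsest universal partition]
\label{th:universal}
For any mechanism, there is a partition $\sP$ of $\sX$ such that
$\h\pi_F \in \sC(\sP)$ for all $F \in \cF$, and such that every
partition with this property refines $\sP$.
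\end{theorem}

\begin{proof}
Put $x$ and $x'$ in the same block of $\sP$ when
$\h\pi_F(x) = \h\pi_F(x')$ for all $F \in \cF$. All outputs are
constant on a nonempty set of prompts exactly when it lies within one
block.
\end{proof}

\subsection{Toy examples}
\label{sec:examples}

One might hope that the unused hypotheses give more: a universal
partition with a nontrivial block, or identical level sets for all
generators. They give neither. As in the examples of \citet{MSW2025},
an affine class here means the intersection of $\Piall$ with an affine
subspace.

\textbf{The universal partition can consist of singletons.}
Let $\pi_0$ take pairwise distinct values in the relative interior of
the simplex, and let $\Pi$ be any affine class containing $\pi_0$. The
mechanism $\h\pi_F = \pi_0$ is continuous and satisfies
\eqref{eq:strong} for every $F$. Its level sets are singletons.

\textbf{The level sets can depend on the generator.}
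Let $\sX = \{1, 2, 3\}$ with the uniform distribution and let
$\sY = \{0, 1\}$. Identify a model with its three probabilities
$(p_1, p_2, p_3)$ of the output $1$. Take the affine class
$\Pi = \{p_1 = p_2\}$ and the baseline
$\pi_0 = (\frac14, \frac34, \frac12)$. For a Legendre generator $F$, put
$f(p) = F(1 - p, p)$. The projection of $\pi_0$ onto $\Pi$ is
\[
  \h\pi_F = \bigl(q, q, \tfrac12\bigr),
  \qquad \text{where } q \in \bigl(\tfrac14, \tfrac34\bigr) \text{ solves }
  2 f'(q) = f'\bigl(\tfrac14\bigr) + f'\bigl(\tfrac34\bigr).
\]
This mechanism satisfies \eqref{eq:strong} by Theorem~\ref{th:main}.
Since $f'$ is continuous and strictly increasing, $q$ varies
continuously under uniform convergence of $\nabla F$.

Consider the following path of Legendre generators on $\Rset^2$:
\[
  G_s(u, v) = \tfrac12 (u + v - 1)^2 + \tfrac12 v^2 + \tfrac{s}{4} v^4,
  \qquad 0 \leq s \leq 1.
\]
The equation for $q$ becomes $q + s q^3 = \frac12 + \frac{7s}{32}$. Its
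left side equals $\frac12 + \frac{4s}{32}$ at $q = \frac12$, so
$q = \frac12$ for $s = 0$ and $q > \frac12$ for $s > 0$. With
$F_0 = G_1$ we have $\sP_{F_0} = \{\{1, 2\}, \{3\}\}$ and
$\sC_{F_0} = \Pi$. Every hypothesis of the original topological theorem
therefore holds along the path, and yet $\sP_{G_0} = \{\{1, 2, 3\}\}$.

The outputs themselves also depend on $F$ here. The assertion on which
the original algebraic proof ends, that any two $C^2$ generators give
the same output, is therefore false, although the theorem it was meant
to prove is true.

\section{Conclusion}

The improvement guarantee for coherence projections follows from a
comparison of three collinear targets and the triangle inequality. Its
converse follows from the positivity of the divergence. Together they
say that, for a Legendre generator and a convex model class, strong
improvement is equivalent to being the Bregman projection onto that
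class. The rigidity theorems hold once one clause is corrected, but
their proofs never use improvement. They should therefore not be read
as showing that improvement forces a nontrivial form of coherence.

\end{document}
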